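\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Be}{Be}

\title{A sharp consistency threshold for shared kernel Bayesian screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shared kernel test of Lock and Dunson compares two groups by fitting finite mixtures with common kernels and Dirichlet weights. Its consistency theorem allows the model to be wrong, but takes the kernels as fixed and gives no rate. We study the test when the kernels are learned from a $d$-dimensional exponential family. For regular families, it is consistent under every nondegenerate null distribution with an integrable sufficient statistic if the smallest Dirichlet parameter is at most $d/2$. The threshold is sharp in every dimension: above it, underdispersed data leave the Bayes factor bounded away from zero and infinity in probability. For fixed kernels, we give a necessary and sufficient condition for null consistency, together with exact rates and limit laws that account for unknown memberships. In both settings we find the exponential rate under the alternative. The main tool is a finite-sample bound on the Bayes factor that needs only exchangeability. For normal kernels with unknown mean and variance, null consistency holds for all Dirichlet parameters.
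\end{abstract}

\noindent\emph{Keywords:} Bayes factor; Dirichlet prior; Exchangeability; Finite mixture; Misspecification; Two-sample test; Underdispersion.

\section{Introduction}

\subsection{Motivation}

Studies of DNA methylation compare two groups of subjects at thousands of sites, and the measurements at a site rarely follow a standard parametric law. Lock \& Dunson (2015) proposed to describe both groups by mixtures of the same kernels $f_1,\ldots,f_K$, with weight vectors $\Pi$ and $\Pi'$, and to compare
\begin{equation}\label{hyp}
H_0:\ \Pi=\Pi'\sim\Dir(\alpha),\qquad H_1:\ \Pi,\Pi'\sim\Dir(\alpha)\ \text{independently}.
\end{equation}
A finite mixture is only an approximation, so the test should remain reliable when the model is wrong. Their Theorem 3 addresses this for a fixed dictionary of kernels, assuming that each group has a Kullback--Leibler projection onto the model with unique weights. It states that $\pr(H_0\mid X)\to1$ if the two distributions are equal, and that $\pr(H_0\mid X)\to0$ if their projections differ.

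In practice the kernels are learned from data, and this raises a new difficulty. If the kernels merge as the sample grows, the weights have little effect on the likelihood, and the data may never separate the two hypotheses. The rates in Lock \& Dunson (2015) do not reveal this, because they are conditional on the component memberships. Their extension to unknown memberships and kernels is supported there by simulation from the model.

Our main result, Theorem~\ref{main}, extends null consistency to kernels learned from a $d$-dimensional exponential family, and identifies the priors for which this is possible in general. The condition is
\[
\min_k\alpha_k\le d/2 .
\]
We need no compactness of the parameter space, and no existence or uniqueness of a best $K$-component approximation. The condition cannot be weakened. For example, with $N(\theta,1)$ kernels and uniform priors on the weights, the test is inconsistent when both groups are $N(0,\sigma^2)$ with $0<\sigma<1$.

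We also strengthen the theorem in its original setting of fixed kernels. Theorem~\ref{fixed}(i) and Corollary~\ref{fixednull} remove its existence and uniqueness assumptions and supply rates. Theorem~\ref{fixed}(ii) gives the exact order of the Bayes factor, including the case of different distributions with the same projection.

\subsection{Related work}

For Bayesian two-sample tests, the null hypothesis is usually the harder case, because both models fit equally well to first order. Holmes et al.\ (2015) prove consistency for a truncated P\'olya tree test. Bhattacharya \& Dunson (2012) test for group differences with Dirichlet process mixtures. Beraha et al.\ (2021) study a semi-hierarchical Dirichlet process Bayes factor and leave its null consistency open. These papers concern other priors, and we know of no earlier null consistency theorem for (\ref{hyp}) with learned kernels under general misspecification.

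For one sample, Kleijn \& van der Vaart (2006) establish posterior concentration under misspecification. Bochkina \& Green (2014) obtain the limiting posterior at a boundary point, which has gamma and tilted truncated normal factors. The local expansion behind Theorem~\ref{fixed}(ii) has their form, and we verify it directly for misspecified mixtures. The value $d/2$ is familiar from Rousseau \& Mengersen (2011). They show that in a correctly specified, overfitted mixture, surplus components are emptied when $\max_k\alpha_k<d/2$ and duplicated when $\min_k\alpha_k>d/2$. The same competition drives our threshold. Here it decides whether a test is consistent, the model may be wrong, and the critical value is covered.

The proof of our finite-sample bound uses three known devices. Dividing a two-group likelihood by that of the pooled mixture gives a likelihood ratio for the group labels, as in the construction of e-values (Turner et al., 2021; Ramdas, 2026). Averaging over permutations removes the data distribution; see Koning (2023). Joining two Dirichlet vectors into one is standard for contingency tables (Gunel \& Dickey, 1974). We also use the gradient function of Lindsay (1983) to describe when a single kernel is the best mixture.

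\section{Model}

\subsection{Shared kernel mixtures}

Fix $K\ge2$. For $\Pi=(\pi_1,\ldots,\pi_K)$ in the simplex, write $f_\Pi=\sum_k\pi_kf_k$. Label the components so that $0<\alpha_1\le\cdots\le\alpha_K$, and put $A=\sum_k\alpha_k$ and $a=\min(1,\alpha_1)$. We consider two specifications.

\emph{Fixed kernels} are arbitrary densities on an arbitrary sample space. We require only that $\max_kf_k(x)>0$ for almost every observation, so that the posterior exists.

\emph{Learned kernels} are $f_k=f(\cdot,\theta_k)$, where
\[
f(x,\theta)=\exp\{\theta^\top T(x)-\psi(\theta)\},\qquad\theta\in\Theta\subset\mathbb R^d,
\]
is a minimal exponential family with respect to a measure $\mu$. The set $\Theta$ is an open convex subset of the natural parameter space. The $\theta_k$ are independent of each other and of the weights, with a prior $G$ that has a positive continuous density on $\Theta$. We assume that the marginal likelihoods are finite, and that $T$ takes its values in the closed convex support $\mathcal C$ of $\mu\circ T^{-1}$.

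We use the following standard facts (Barndorff-Nielsen, 1978, Ch.~9). For $y$ in the interior of $\mathcal C$, the function $\theta^\top y-\psi(\theta)$ is bounded above and tends to $-\infty$ as $|\theta|\to\infty$. Hence the convex function
\[
\psi^*(y)=\sup_{\theta\in\Theta}\{\theta^\top y-\psi(\theta)\}
\]
is finite and continuous on that interior. The supremum is attained if the family is regular, meaning that the open set $\Theta$ is the whole natural parameter space.

\subsection{Two-group testing}

As in the theory of Lock \& Dunson (2015), we treat one variable. The data $X=(x_1,\ldots,x_N)$ are divided into groups $I_0$ and $I_1$ of sizes $N_0$ and $N_1$. Except in Theorem~\ref{finite}, the observations are independent, those in group $j$ have distribution $P^{(j)}$, and $N_j/N\to\lambda_j\in(0,1)$. Write $\bar P=\lambda_0P^{(0)}+\lambda_1P^{(1)}$ and $Ph=\int h\,dP$.

Let $L(\Pi)=\prod_{i=1}^Nf_\Pi(x_i)$, and let $\mathbb E$ denote prior expectation over the kernels and independent $\Pi,\Pi'\sim\Dir(\alpha)$. The marginal likelihoods and the Bayes factor against $H_0$ are
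\[
m_0=\mathbb E\,L(\Pi),\qquad m_1=\mathbb E\prod_{i\in I_0}f_\Pi(x_i)\prod_{i\in I_1}f_{\Pi'}(x_i),\qquad B=m_1/m_0 .
\]
The memberships are integrated out. For fixed $\pr(H_0)\in(0,1)$, we have $\pr(H_0\mid X)\to1$ exactly when $B\to0$, and $\pr(H_0\mid X)\to0$ exactly when $B\to\infty$. Limits are in probability unless stated otherwise. We write $B\asymp_pb_N$ if both $B/b_N$ and $b_N/B$ are $O_p(1)$.

\section{Asymptotic forms}

We begin with fixed kernels. All proofs are in the Appendix. Let $\bar f=K^{-1}\sum_kf_k$ and
\[
M_P(\Pi)=P\log(f_\Pi/\bar f)\in[-\infty,\log K].
\]
For every $P$, this function is concave and upper semicontinuous, so it has a maximizer. The maximizers are the weights of the Kullback--Leibler projections of $P$ whenever the minimal divergence is finite.

\begin{theorem}\label{fixed}
Let the kernels be fixed.

(i) For any $P^{(0)}$ and $P^{(1)}$,
\[
N^{-1}\log B\to\lambda_0\max M_{P^{(0)}}+\lambda_1\max M_{P^{(1)}}-\max M_{\bar P}.
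\]
The limit is positive if and only if $M_{P^{(0)}}$ and $M_{P^{(1)}}$ have no common maximizer.

(ii) Suppose that $M_{P^{(0)}}$ and $M_{P^{(1)}}$ have the same unique maximizer $\Pi^*$. Put $r_k=f_k/f_{\Pi^*}$, and suppose that $P^{(j)}r_k^2<\infty$ whenever $P^{(j)}r_k=1$. Let
\[
\mathcal S=\{k:\pi_k^*>0\},\qquad\mathcal Z=\{k:P^{(0)}r_k<1,\ P^{(1)}r_k<1\},
\]
and let $\mathcal W$ contain the remaining indices. Then $B\asymp_pN^{-\kappa}$, where
\[
\kappa=\frac{|\mathcal S|-1}2+\frac12\sum_{k\in\mathcal W}\alpha_k+\sum_{k\in\mathcal Z}\alpha_k .
\]
\end{theorem}

When $P^{(0)}=P^{(1)}=P$ there is a limit law. Choose $k_0\in\mathcal S$, and let $h$ be the vector with entries $r_k-r_{k_0}$ for $k\in(\mathcal S\cup\mathcal W)\setminus\{k_0\}$. Put $J=P(hh^\top)$, $g_k=1-Pr_k$ and $\mathcal U=\{u:u_k\ge0\text{ for }k\in\mathcal W\}$. With $\beta$ the multivariate beta function, define
\begin{equation}\label{Psi}
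\Psi(\xi)=\frac1{\beta(\alpha)}\prod_{k\in\mathcal S}(\pi_k^*)^{\alpha_k-1}\prod_{k\in\mathcal Z}\frac{\Gamma(\alpha_k)}{g_k^{\alpha_k}}\int_{\mathcal U}e^{u^\top\xi-u^\top Ju/2}\prod_{k\in\mathcal W}u_k^{\alpha_k-1}\,du .
\end{equation}
The integral is taken to be one if $h$ has no entries.

\begin{corollary}\label{limit}
In Theorem~\ref{fixed}(ii), let $P^{(0)}=P^{(1)}$. For independent $\xi_0,\xi_1\sim N(0,J)$,
\[
\Big(\frac{N_0N_1}N\Big)^\kappa B\to\frac{\Psi(\xi_0)\Psi(\xi_1)}{\Psi(\lambda_0^{1/2}\xi_0+\lambda_1^{1/2}\xi_1)}
\]
in distribution. If every $\pi_k^*$ is positive and $p_\alpha$ is the Dirichlet density, then, in distribution,
\[
2\log B+(K-1)\log\frac{N_0N_1}{2\pi N}\to\chi^2_{K-1}+2\log p_\alpha(\Pi^*)-\log\det J .
\]
\end{corollary}

Thus the exponent $(K-1)/2$, found by Lock \& Dunson (2015) for known memberships, survives both latent memberships and misspecification when the projection is interior. On the boundary, the exponent depends on the prior.

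The exponential rate has an analogue for learned kernels.

\begin{theorem}\label{alt}
Let the kernels be learned. For $j=0,1$, suppose that $P^{(j)}$ has a $\mu$-density $p_j$ with $P^{(j)}(|T|+|\log p_j|)<\infty$, and that the law of $T$ under $P^{(j)}$ gives no mass to any hyperplane. Then $N^{-1}\log B\to\Lambda_1-\Lambda_0$, where
\[
\Lambda_1=\sup\{\lambda_0P^{(0)}\log f_\Pi+\lambda_1P^{(1)}\log f_{\Pi'}\},\qquad\Lambda_0=\sup\bar P\log f_\Pi,
\]
and the suprema are over the weights and $\theta_1,\ldots,\theta_K\in\Theta$.
\end{theorem}

So $\pr(H_0\mid X)\to0$ exponentially fast whenever separate weights improve the best attainable fit. The suprema need not be attained, and the likelihood may be unbounded.

\section{Consistency}

A local expansion is not available for general learned kernels, since the best approximations may be singular, nonunique or absent. We use instead a bound that does not refer to them. Measure the separation of the kernels on the sample by
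\[
s^2=\sum_{i=1}^N\Big\{1-\frac{\min_kf_k(x_i)}{\max_kf_k(x_i)}\Big\}^2,
\]
and let $E_0(\cdot\mid X)$ denote posterior expectation under $H_0$.

\begin{theorem}\label{finite}
Let $x_1,\ldots,x_N$ be exchangeable, let the kernels be fixed or learned, and let $\min(N_0,N_1)\ge\lambda_*N$ with $\lambda_*>0$. There are constants $C$ and $N_*$, depending only on $\alpha$, $\lambda_*$ and, for learned kernels, $d$, such that the following holds. For $N\ge N_*$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon-1/N$,
\begin{equation}\label{bound}
B\le\frac{C(\log N)^{1/2}}\epsilon\,E_0\bigg[\min\Big\{\prod_{k=1}^K\pi_k^{\alpha_k},\ \Big(\frac{\log N}{s^2}\Big)^{a/2}\Big\}\ \bigg|\ X\bigg]+\frac CN .
\end{equation}
The result also holds if the fixed kernels are replaced by estimates that are symmetric functions of the pooled sample.
\end{theorem}

The right side of (\ref{bound}) does not involve the group labels. It is small if the one-sample posterior either keeps the kernels apart or empties a component. For fixed kernels this settles null consistency.

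\begin{corollary}\label{fixednull}
Let the kernels be fixed, let $P^{(0)}=P^{(1)}=P$, and put $\tau=P(1-\min_kf_k/\max_kf_k)^2$. Then $\pr(H_0\mid X)\to1$ if and only if $\tau>0$, that is, unless all the kernels coincide $P$-almost surely. For each $\tau_0>0$,
\[
B=O_p(N^{-a/2}\log N)
\]
uniformly over all dictionaries and all $P$ with $\tau\ge\tau_0$.
\end{corollary}

The exponent $a/2$ is attained when $K=2$. Indeed, for distinct kernels with a bounded ratio $f_1/f_2$, Theorem~\ref{fixed}(ii) gives $\kappa=\alpha_1/2$ when $P$ has density $f_2$, and $\kappa=1/2$ when it has density $(f_1+f_2)/2$.

For learned kernels we impose the following condition on the common distribution $P$.

\begin{condition}\label{cond}
We have $P|T|<\infty$, and $T$ is not concentrated on a hyperplane under $P$. The value $\sup_{\theta\in\Theta}P\log f(\cdot,\theta)$ is either attained, or exceeded by a mixture of two kernels.
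\end{condition}

The first sentence places $PT$ in the interior of $\mathcal C$. The second is therefore automatic for regular families. When the supremum is attained at $\theta^*$, define
\[
D(\theta)=P\{f(\cdot,\theta)/f(\cdot,\theta^*)\},\qquad\Omega=\var_P(T)-\nabla^2\psi(\theta^*).
\]
Call $P$ \emph{underdispersed} if $\theta^*$ exists, $D\le1$ on $\Theta$, and $\Omega$ is negative definite. In words, no mixture fits better than one kernel, and $T$ varies less under $P$ than under that kernel. Call $P$ \emph{strictly underdispersed} if, in addition, $D$ is bounded away from one outside every neighbourhood of $\theta^*$. For $b>0$, let
\[
V_N(b)=\begin{cases}N^{-b},&b<d/2,\\N^{-d/2}\log N,&b=d/2,\\N^{-d/2},&b>d/2.\end{cases}
\]

\begin{theorem}\label{main}
Let the kernels be learned, and let $P^{(0)}=P^{(1)}=P$ satisfy Condition~\ref{cond}.

(i) If $\min_k\alpha_k<d/2$, or if $P$ is not underdispersed, then $B=O_p(N^{-c})$ for some $c>0$. If a mixture of two kernels exceeds $\sup_\theta P\log f(\cdot,\theta)$, then $B=O_p(N^{-a/2}\log N)$.

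(ii) If $\min_k\alpha_k=d/2$, then $B=O_p\{(\log N)^{-1/2}\}$.

(iii) If $P$ is strictly underdispersed, then for every $\alpha$,
\[
B\asymp_p\prod_{k=1}^{K-1}\frac{V_N(2\alpha_k)}{V_N(\alpha_k)} .
\]

In particular, if $\min_k\alpha_k\le d/2$, then $\pr(H_0\mid X)\to1$ for every $P$ satisfying Condition~\ref{cond}. If $\min_k\alpha_k>d/2$, then $B\asymp_p1$ for every strictly underdispersed $P$, and the test is inconsistent.
\end{theorem}

The threshold has a simple explanation. For underdispersed data, a surplus component must be either emptied or merged. Making its weight $O(N^{-1})$ has prior cost $N^{-\alpha_k}$, which is paid once under $H_0$ and twice under $H_1$. Moving it to within $O(N^{-1/2})$ of $\theta^*$ costs $N^{-d/2}$. The kernels are shared, so this second cost is paid once under either hypothesis, and it yields no evidence.

\begin{remark}
When $\min_k\alpha_k>d/2$, Theorem~\ref{main} does not decide the borderline distributions that are underdispersed but not strictly so. At the threshold, part (iii) with $K=2$ gives $B\asymp_p1/\log N$. The rate in part (ii) is therefore necessarily logarithmic, but we do not claim that its power is optimal.
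\end{remark}

\section{Application to normal kernels}

Location kernels show that the threshold is sharp in every dimension.

\begin{corollary}\label{location}
Let the kernels be $N(\theta_k,I_d)$, with $\Theta=\mathbb R^d$. Then $\pr(H_0\mid X)\to1$ for every common distribution that has a finite mean and is not concentrated on a hyperplane if and only if $\min_k\alpha_k\le d/2$. If $\min_k\alpha_k>d/2$, consistency fails at $N(0,\sigma^2I_d)$ for every $\sigma\in(0,1)$.
\end{corollary}

Lock \& Dunson (2015) use normal kernels with unknown mean and precision and a normal-gamma prior, truncated to $[0,1]$ for methylation data. Learning the precision rules out underdispersion.

\begin{corollary}\label{normal}
Let the kernels be univariate normal with a normal-gamma prior, and suppose that the common distribution $P$ is not supported on two points. For every $K$ and $\alpha$, we have $B=O_p(N^{-c})$ for some $c>0$ in each of the following cases:

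(i) the kernels are not truncated, and $P$ has finite variance;

(ii) the kernels are truncated to $[0,1]$, and $P$ is any distribution on $[0,1]$ other than those with density proportional to $e^{bx}$, $b\in\mathbb R$.
\end{corollary}

The distributions excluded in (ii), which include the uniform, are limits of kernels whose precision tends to zero. We make no claim about them.

\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. We use the following fact several times. For a function $r\ge0$,
\begin{equation}\label{kkt}
P\log(1-\epsilon+\epsilon r)\le0\ \text{ for all }\epsilon\in(0,1)\quad\Longrightarrow\quad Pr\le1 .
\end{equation}
It follows by monotone convergence, because $\epsilon^{-1}\log(1-\epsilon+\epsilon r)$ increases to $r-1$ as $\epsilon\downarrow0$ and is bounded below when $\epsilon=1/2$.

\subsection{Proof of Theorem \ref{fixed}}

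With fixed kernels, $m_1$ is the product of two one-sample marginal likelihoods. Consider any one of group 0, group 1 and the pooled sample. Let $n$ be its size and $m$ its marginal likelihood, and let $Q$ be $P^{(0)}$, $P^{(1)}$ or $\bar P$ respectively.

(i) Put $\Pi_\epsilon=(1-\epsilon)\Pi+\epsilon(1/K,\ldots,1/K)$. The function $\log(f_{\Pi_\epsilon}/\bar f)$ is bounded and Lipschitz in $\Pi$, uniformly in $x$, so it obeys a uniform law of large numbers. It is also at least $\log(f_\Pi/\bar f)+\log(1-\epsilon)$. Bounding $m$ by the maximal likelihood gives
\[
n^{-1}\log\Big\{m\Big/\prod_i\bar f(x_i)\Big\}\le\max M_Q-\log(1-\epsilon)+o_p(1).
\]
Now let $\Pi$ maximize $M_Q$. Integrating over a small neighbourhood of $\Pi_\epsilon$ gives the lower bound $\max M_Q+\log(1-\epsilon)-\epsilon+o_p(1)$. Letting $\epsilon\downarrow0$ yields the stated limit. Since $M_{\bar P}=\lambda_0M_{P^{(0)}}+\lambda_1M_{P^{(1)}}$ and all maxima are attained, the limit vanishes exactly when there is a common maximizer.

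(ii) The vector $\Pi^*$ is the unique maximizer for all three choices of $Q$. By (\ref{kkt}), $Qr_k\le1$. Equality holds for $k\in\mathcal S$, because $\sum_k\pi_k^*r_k=1$. Put $\mathcal Z_Q=\{k:Qr_k<1\}$ and $\mathcal W_Q=\{k\notin\mathcal S:Qr_k=1\}$. Define $h,J,g,\mathcal U,\kappa_Q,\Psi_Q$ as in Section 3, using $Q$ and these sets. Each $h(x_i)$ in the sample has mean zero and finite variance, so $\xi_n=n^{-1/2}\sum_ih(x_i)$ is tight. We show that
\begin{equation}\label{onesample}
n^{\kappa_Q}\,m\Big/\prod_if_{\Pi^*}(x_i)=\Psi_Q(\xi_n)+o_p(1).
\end{equation}

Use coordinates $z=(u,v)$, where $\pi_k=\pi_k^*+n^{-1/2}u_k$ for $k\in(\mathcal S\cup\mathcal W_Q)\setminus\{k_0\}$ and $\pi_k=v_k/n$ for $k\in\mathcal Z_Q$. The log likelihood ratio is $\ell_n(z)=\sum_i\log(1+y_i)$, with
\[
y_i=n^{-1/2}u^\top h(x_i)+n^{-1}\sum_{k\in\mathcal Z_Q}v_k(r_k-r_{k_0})(x_i).
\]
The vector $h$ is square integrable and every $r_k$ is integrable. Hence, uniformly for bounded $z$, we have $\max_i|y_i|=o_p(1)$, $\sum_iy_i=u^\top\xi_n-g^\top v+o_p(1)$ and $\sum_iy_i^2=u^\top Ju+o_p(1)$. Thus
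\[
\ell_n(z)=u^\top\xi_n-u^\top Ju/2-g^\top v+o_p(1).
\]
The prior density of $z$ is
\[
n^{-\kappa_Q}\beta(\alpha)^{-1}\prod_{\mathcal S}\pi_k^{\alpha_k-1}\prod_{\mathcal W_Q}u_k^{\alpha_k-1}\prod_{\mathcal Z_Q}v_k^{\alpha_k-1}.
\]
These two displays give (\ref{onesample}) once the tails are controlled.

If $u^\top Ju=0$ for some nonzero $u\in\mathcal U$, a small step from $\Pi^*$ in direction $u$ gives another maximizer. Therefore $u^\top Ju\ge c|u|^2$ on $\mathcal U$, and $\Psi_Q$ is finite, positive and continuous. For large fixed $R$, with probability arbitrarily close to one for large $n$, we have $\ell_n(z)\le-1$ at all admissible $z$ with $|z|=R$. Concavity and $\ell_n(0)=0$ then give $\ell_n(z)\le-|z|/R$ for $|z|\ge R$. This is an integrable bound on the region where $\pi_k\ge\pi_k^*/2$ for all $k\in\mathcal S$. Outside that region $|z|\ge cn^{1/2}$, and the contribution to (\ref{onesample}) is at most $n^{\kappa_Q}\exp(-cn^{1/2}/R)$. This proves (\ref{onesample}).

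It follows that $B\asymp_pN^{-\kappa}$ with $\kappa=\kappa_{P^{(0)}}+\kappa_{P^{(1)}}-\kappa_{\bar P}$. Since $\mathcal Z_{\bar P}=\mathcal Z_{P^{(0)}}\cup\mathcal Z_{P^{(1)}}$, an index outside $\mathcal S$ contributes $\alpha_k$ if it lies in both sets, and $\alpha_k/2$ otherwise. \qed

\subsection{Proof of Corollary \ref{limit}}

Apply (\ref{onesample}) to the three samples. The two group scores converge to independent $N(0,J)$ vectors, and the pooled score is their combination with coefficients $(N_j/N)^{1/2}$. This gives the first limit. In the interior case,
\[
\Psi(\xi)=p_\alpha(\Pi^*)(2\pi)^{(K-1)/2}(\det J)^{-1/2}\exp(\xi^\top J^{-1}\xi/2).
\]
The three quadratic forms combine into that of $\lambda_1^{1/2}\xi_0-\lambda_0^{1/2}\xi_1\sim N(0,J)$, which gives the second. \qed

\subsection{Proof of Theorem \ref{alt}}

Both $\Lambda_j$ are finite, because $P^{(j)}\log f_\Pi\le P^{(j)}\log p_j$. On compact subsets of $\Theta^K$ we have $|\log f_\Pi|\le C(1+|T|)$, so the expected log likelihoods are continuous in the parameters. Restrict the prior to a small neighbourhood of a near-maximizer. Jensen's inequality and the law of large numbers give
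\begin{equation}\label{lower}
N^{-1}\log m_j\ge\Lambda_j-o_p(1).
\end{equation}
The argument at any given parameter value uses only the integrability of $T$.

For $I\subset\{1,\ldots,N\}$, let $m(I)=\int\prod_{i\in I}f(x_i,\theta)\,dG(\theta)$. We claim that for each $\gamma>0$ there is a finite set $F\subset\Theta$ such that, with probability tending to one,
\begin{equation}\label{finiteF}
m(I)\le e^{\gamma N}\sum_{\theta\in F}\prod_{i\in I}f(x_i,\theta)\qquad\text{for all }I.
\end{equation}

First consider $|I|\le\epsilon N$. Let $p_{(i)}$ be the true density of $x_i$. Each ratio $m(I)/\prod_{i\in I}p_{(i)}(x_i)$ has mean at most one. For small $\epsilon$ there are at most $e^{\gamma N/4}$ such sets, so with probability tending to one all the ratios are at most $e^{\gamma N/2}$. Fix $\theta^\circ\in\Theta$. The variables $\log\{p_{(i)}(x_i)/f(x_i,\theta^\circ)\}$ are integrable. By truncation and the law of large numbers, their sums over all these sets are at most $\gamma N/2$ with probability tending to one, if $\epsilon$ is small enough. Thus (\ref{finiteF}) holds for these sets provided that $\theta^\circ\in F$.

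Now fix this $\epsilon$, and let $\bar T_I$ be the mean of $T(x_i)$ over a set with $|I|>\epsilon N$. Hyperplanes have no mass, so by compactness the largest probability of a slab of width $w$ tends to zero with $w$. By the Glivenko--Cantelli theorem for half-spaces, there is $w>0$ such that, with probability tending to one, every slab of width $w$ contains at most $\epsilon N/2$ of the $T(x_i)$. Then every $\bar T_I$ is at distance at least $w/2$ from every supporting hyperplane of $\mathcal C$. Also $|\bar T_I|\le(\epsilon N)^{-1}\sum_i|T(x_i)|$. So all the $\bar T_I$ lie in a fixed compact subset of the interior of $\mathcal C$. On that subset, the continuous function $\psi^*$ is within $\gamma$ of $\max_{\theta\in F}\{\theta^\top y-\psi(\theta)\}$ for some finite $F$. Since $m(I)\le\exp\{|I|\psi^*(\bar T_I)\}$, the claim follows.

Expand $m_j$ over the memberships $c_1,\ldots,c_N$ and apply (\ref{finiteF}):
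\[
m_j=\sum_{c_1,\ldots,c_N}\pr(c_1,\ldots,c_N\mid H_j)\prod_km(\{i:c_i=k\})\le e^{K\gamma N}\sum_{\theta_1,\ldots,\theta_K\in F}m_j(\theta_1,\ldots,\theta_K).
\]
The summands on the right are marginal likelihoods with fixed kernels. By the proof of Theorem~\ref{fixed}(i), each is at most $\exp\{N\Lambda_j+o_p(N)\}$. As $\gamma$ is arbitrary, this matches (\ref{lower}). \qed

\subsection{Proof of Theorem \ref{finite}}

By exchangeability, we may hold the pooled sample fixed and take $I_0$ to be a uniformly random subset of size $N_0$. Symmetric estimates of the kernels are then fixed as well. Put $\lambda=N_0/N$ and $\Pi^t=t\Pi+(1-t)\Pi'$. For weights in the open simplex, define
\[
q_i=\frac{\lambda f_\Pi(x_i)}{f_{\Pi^\lambda}(x_i)},\qquad\rho^2=\sum_i(q_i-\lambda)^2,\qquad R=\prod_{i\in I_0}\frac{q_i}\lambda\prod_{i\in I_1}\frac{1-q_i}{1-\lambda}.
\]
Then $m_1=\mathbb E\{L(\Pi^\lambda)R\}$, and only $R$ depends on the labels. By Stirling's formula,
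\begin{equation}\label{binom}
\pr\{\operatorname{Bin}(N,\lambda)=N_0\}\ge cN^{-1/2}.
\end{equation}

\emph{Step 1: large $\rho$.} We first show that the set of possible vectors $q$ has a $C/N$-net in the maximum norm with at most $N^C$ elements. Put $\zeta_{ik}=\log\{\lambda\pi_kf_k(x_i)\}$ and $\zeta_{i,K+k}=\log\{(1-\lambda)\pi_k'f_k(x_i)\}$, omitting indices with $f_k(x_i)=0$. Then
\[
q_i=\sum_{k\le K}\Big\{\sum_{l\le2K}\exp(\zeta_{il}-\zeta_{ik})\Big\}^{-1}.
\]
Each $\zeta_{ik}$ is an affine function of a vector consisting of $2K$ intercepts and, for learned kernels, $\theta_1,\ldots,\theta_K$. The terms $\psi(\theta_k)$ are absorbed in the intercepts. Consider the $O(N^3)$ affine functions $\zeta_{il}-\zeta_{ik}-j/N$, with integers $|j|\le N^2$. Since $n$ affine functions on $\mathbb R^p$ have $O(n^p)$ sign patterns, these have at most $N^C$. For two parameter values with the same pattern, each difference $\zeta_{il}-\zeta_{ik}$ agrees to within $1/N$, or exceeds $N$ for both, or is below $-N$ for both. Their values of $q_i$ therefore differ by at most $C/N$. One representative of each pattern gives the net.

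Let $\varepsilon_i=1/\lambda$ on $I_0$ and $\varepsilon_i=-1/(1-\lambda)$ on $I_1$. If the labels were independent with $\pr(i\in I_0)=\lambda$, Hoeffding's inequality would give $\pr(\sum_i\varepsilon_iv_i>z|v|)\le\exp(-\lambda_*^2z^2/2)$ for every vector $v$. By (\ref{binom}), conditioning on $|I_0|=N_0$ multiplies this bound by at most $CN^{1/2}$. A union bound over the net shows that, with probability at least $1-1/N$,
\[
\sum_i\varepsilon_i(q_i-\lambda)\le C(1+\rho)(\log N)^{1/2}
\]
for all parameter values. We have $R=\prod_i\{1+\varepsilon_i(q_i-\lambda)\}$, and $\log(1+y)\le y-cy^2$ for $-1<y\le1/\lambda_*$. So on this event $\log R\le C(1+\rho)(\log N)^{1/2}-c\rho^2$. For a large constant $C_1$, it follows that
\begin{equation}\label{far}
R\le N^{-2}\quad\text{whenever }\rho^2>C_1\log N.
\end{equation}

\emph{Step 2: small $\rho$.} Let $Y_i$ be independent Bernoulli variables with means $q_i$. The average of $R$ over the labels equals
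\[
\pr\Big(\sum_iY_i=N_0\Big)\Big/\pr\{\operatorname{Bin}(N,\lambda)=N_0\}.
\]
If $\rho^2\le C_1\log N$ and $N$ is large, then $\sigma^2=\sum_iq_i(1-q_i)\ge N\lambda(1-\lambda)-N^{1/2}\rho\ge cN$. By Fourier inversion, the numerator is at most
\[
\frac1{2\pi}\int_{-\pi}^\pi\exp\{-2\sigma^2\sin^2(z/2)\}\,dz\le C/\sigma.
\]
With (\ref{binom}), the average of $R$ is therefore at most $C$.

\emph{Step 3: randomizing the mixing proportion.} Put $b_i=(q_i-\lambda)/\{\lambda(1-\lambda)\}$. Then $|b_i|\le1/\lambda_*$ and
\[
L(\Pi^t)/L(\Pi^\lambda)=\prod_i\{1+(t-\lambda)b_i\}.
\]
Let $|t-\lambda|\le\lambda_*/2$, so that $|(t-\lambda)b_i|\le1/2$. On one side of $\lambda$ we have $(t-\lambda)\sum_ib_i\ge0$. On that side, the inequality $\log(1+y)\ge y-y^2$ shows that the product is at least $\exp\{-C(t-\lambda)^2\rho^2\}$. Integrating against the beta distribution gives
\begin{equation}\label{smooth}
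L(\Pi^\lambda)\le C(1+\rho)\int_{|t-\lambda|\le\lambda_*/2}L(\Pi^t)\,\Be(dt;A,A).
\end{equation}
On the same range of $t$,
\[
\rho_t^2:=\sum_i\Big\{\frac{tf_\Pi(x_i)}{f_{\Pi^t}(x_i)}-t\Big\}^2=\sum_i\Big\{\frac{t(1-t)b_i}{1+(t-\lambda)b_i}\Big\}^2\le C\rho^2 .
\]

Extend $\mathbb E$ to include an independent $t\sim\Be(A,A)$. Split $m_1=m_1'+m_1''$ according to whether $\rho^2>C_1\log N$ or not. Since $\rho\le N^{1/2}$, on the event (\ref{far}) we have
\begin{equation}\label{mfar}
m_1'\le CN^{-3/2}\,\mathbb E\,L(\Pi^t).
\end{equation}
By Step 2 and (\ref{smooth}), the average of $m_1''$ over the labels is at most
\begin{equation}\label{mnear}
C(\log N)^{1/2}\,\mathbb E\{L(\Pi^t);\ \rho_t^2\le C\log N\}.
\end{equation}

\emph{Step 4: returning to the null posterior.} The vector $(t\Pi,(1-t)\Pi')$ is Dirichlet with parameter $(\alpha,\alpha)$. By its representation through independent gamma variables, $\Pi^t\sim\Dir(2\alpha)$, and the ratios $U_k=t\pi_k/\pi_k^t\sim\Be(\alpha_k,\alpha_k)$ are independent of each other and of $\Pi^t$. Let $e_k\in\mathbb R^N$ have entries $e_{ki}=f_k(x_i)/f_{\Pi^t}(x_i)-1$. Then
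\[
\rho_t=\Big|\sum_k\pi_k^tU_ke_k\Big|.
\]
For each $i$, we have $\max_ke_{ki}-\min_ke_{ki}\ge1-\min_kf_k(x_i)/\max_kf_k(x_i)$. Hence $|e_k|^2\ge s^2/(2K)$ for some $k$, which depends only on the kernels and $\Pi^t$. Given these and the other $U_l$, the event in (\ref{mnear}) confines $U_k$ to an interval of length at most $C(\log N)^{1/2}/(\pi_k^ts)$. A $\Be(\alpha_k,\alpha_k)$ variable falls in an interval of length $w$ with probability at most $Cw^a$. The conditional probability of the event is therefore at most
\[
\min\{1,\ C(\pi_k^t)^{-a}(s^{-2}\log N)^{a/2}\}.
\]

The density of $\Dir(2\alpha)$ with respect to $\Dir(\alpha)$ is a constant times $\prod_l\pi_l^{\alpha_l}$, and $\prod_l\pi_l^{\alpha_l}\le\pi_k^a\le1$. Consequently (\ref{mfar}) is at most $Cm_0/N$, and (\ref{mnear}) is at most $C(\log N)^{1/2}m_0$ times the posterior expectation in (\ref{bound}). Markov's inequality for $m_1''$ completes the proof. \qed

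\subsection{Proof of Corollary \ref{fixednull}}

If $\tau=0$, the likelihood does not depend on the weights, and $B=1$ almost surely. Otherwise Hoeffding's inequality gives $s^2\ge N\tau/2$ except with probability at most $\exp(-N\tau^2/2)$. Apply (\ref{bound}), noting that $(1+a)/2\le1$. \qed

\subsection{Proof of Theorem \ref{main}}

Inequalities between random quantities below hold with probability tending to one. Write $T_i=T(x_i)$, let $\bar T$ be their mean, and put
\[
\delta=\max_{k,l}\big|\big(\theta_k-\theta_l,\ \psi(\theta_k)-\psi(\theta_l)\big)\big|.
\]
For the maximizing pair, $\log\{f_k(x_i)/f_l(x_i)\}=\delta e^\top(T_i,-1)$ with $e$ a unit vector in $\mathbb R^{d+1}$. Since $1-\exp(-y)\ge\min(1,y)/2$ for $y\ge0$,
\[
s^2\ge\tfrac14\min(1,\delta^2)\inf_{|e|=1}\sum_i\min\{1,|e^\top(T_i,-1)|^2\}.
\]
The expectation of a summand is continuous in $e$, and positive by Condition~\ref{cond}. The uniform law of large numbers on the sphere gives
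\begin{equation}\label{sep}
s^2\ge cN\min(1,\delta^2)\qquad\text{for all }\theta_1,\ldots,\theta_K.
\end{equation}

\emph{Step 1: a mixture fits better than one kernel.} Suppose that a mixture of two kernels exceeds $\sup_\theta P\log f(\cdot,\theta)=\psi^*(PT)$. It is also a mixture of $K$ kernels, so the argument for (\ref{lower}) gives $N^{-1}\log m_0\ge\psi^*(PT)+2\gamma$ for some $\gamma>0$. On the set $\delta\le\eta$, for small fixed $\eta$,
\[
N^{-1}\log L(\Pi)\le\psi^*(\bar T)+\eta N^{-1}\sum_i(1+|T_i|)\le\psi^*(PT)+\gamma.
\]
This set thus has posterior probability at most $e^{-\gamma N}$ under $H_0$. By (\ref{sep}) and (\ref{bound}), $B=O_p(N^{-a/2}\log N)$. This proves (i) and (ii) in the present case.

\emph{Step 2: localization in the remaining case.} Otherwise, $\theta^*$ exists by Condition~\ref{cond}, $\nabla\psi(\theta^*)=PT$, and $D\le1$ by (\ref{kkt}). In particular, $P\exp(c|T|)<\infty$ for some $c>0$. The function $D$ is smooth near its maximizer $\theta^*$, where its Hessian is $\Omega$. So $\Omega$ is negative semidefinite.

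Let $L^*=\prod_if(x_i,\theta^*)$ and $\ell(\theta)=\sum_i\log\{f(x_i,\theta)/f(x_i,\theta^*)\}$. The function $\ell$ is concave, and on a fixed ball around $\theta^*$,
\begin{equation}\label{quad}
-CN|\theta-\theta^*|^2\le\ell(\theta)-N(\theta-\theta^*)^\top(\bar T-PT)\le-cN|\theta-\theta^*|^2 ,
\end{equation}
where $\bar T-PT=O_p(N^{-1/2})$. Jensen's inequality and Hoeffding's lemma, applied to each observation, give
\begin{equation}\label{sandwich}
\sum_k\pi_k\ell(\theta_k)\le\log\frac{L(\Pi)}{L^*}\le\sum_k\pi_k\ell(\theta_k)+\frac{\delta^2}8\sum_i(1+|T_i|^2).
\end{equation}
Put $\mathcal B(\eta)=\{\max_k|\theta_k-\theta^*|\le\eta\}$ and
\[
\eta_0=N^{-19/40},\qquad\eta_1=N^{-9/20},\qquad\eta_2=N^{-2/5}.
\]

By (\ref{sep}), the set $\delta>\eta_0$ contributes $O_p(N^{-c})$ to (\ref{bound}). If $\delta\le\eta_0$ and the kernels lie outside $\mathcal B(\eta_1)$, then every $|\theta_k-\theta^*|$ is at least $\eta_1/2$. Concavity, (\ref{quad}) and (\ref{sandwich}) then give
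\[
\log\{L(\Pi)/L^*\}\le-cN\eta_1^2+CN\eta_0^2\le-cN^{1/10}.
\]
On the other hand, integrating the lower bound in (\ref{sandwich}) over $\mathcal B(N^{-1/2})$ gives $m_0/L^*\ge N^{-Kd/2}\exp\{-O_p(1)\}$. So this second set is negligible too, and
\begin{equation}\label{reduce}
B=O_p\{(\log N)^{1/2}E_N+N^{-c}\},\qquad E_N=E_0\Big(1_{\mathcal B(\eta_1)}\prod_k\pi_k^{\alpha_k}\ \Big|\ X\Big).
\end{equation}

\emph{Step 3: the local likelihood.} Let $u=\sum_k\pi_k(\theta_k-\theta^*)$, and let $\Sigma$ be the covariance matrix of the distribution with mass $\pi_k$ at $\theta_k$. Put $z_i=T_i-PT$ and $\Omega_i=z_iz_i^\top-\nabla^2\psi(\theta^*)$. Then $\max_i|z_i|=O_p(\log N)$ and $\sum_i\Omega_i=N\Omega+O_p(N^{1/2})$. Uniformly over $i$, the weights and $\mathcal B(\eta_2)$, Taylor expansion gives
\[
\frac{f_\Pi(x_i)}{f(x_i,\theta^*)}=1+u^\top z_i+\tfrac12\tr\{\Omega_i(\Sigma+uu^\top)\}+O_p(\eta_2^3\log^3N).
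\]
Take logarithms and sum. Both $N\eta_2^3\log^3N$ and $N^{1/2}\eta_2^2$ tend to zero, so $L(\Pi)/L^*=\{1+o_p(1)\}\Phi$ uniformly, where
\[
\log\Phi=\sum_i\{u^\top z_i-\tfrac12(u^\top z_i)^2\}+\tfrac N2u^\top\Omega u+\tfrac N2\tr(\Omega\Sigma).
\]
Thus $\Phi$ depends on the parameters only through $u$ and $\tr(\Omega\Sigma)$. The prior density of the kernels is asymptotically constant on $\mathcal B(\eta_2)$. With $d\nu=d\theta_1\cdots d\theta_K\Dir(d\Pi;\alpha)$, we obtain, for any function $0\le\varphi\le1$ of the weights,
\begin{equation}\label{ratio}
E_0(1_{\mathcal B(\eta_1)}\varphi\mid X)\le2\int_{\mathcal B(\eta_1)}\varphi\,\Phi\,d\nu\bigg/\int_{\mathcal B(\eta_2)}\Phi\,d\nu .
\end{equation}

\emph{Step 4: $P$ is not underdispersed.} In this case $\Omega e=0$ for some unit vector $e\in\mathbb R^d$. Let $b=\eta_2/(3\eta_1)$. For fixed weights, consider the map
\[
\theta_k\mapsto\theta_k+(b-1)ee^\top(\theta_k-\theta^*-u)\qquad(k=1,\ldots,K).
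\]
It preserves $u$ and $\tr(\Omega\Sigma)$, sends $\mathcal B(\eta_1)$ into $\mathcal B(\eta_2)$, and has Jacobian $b^{K-1}$. By (\ref{ratio}), $E_N\le2b^{1-K}=O(N^{-1/20})$. So (\ref{reduce}) gives $B=O_p(N^{-c})$.

\emph{Step 5: $\alpha_1\le d/2$.} Put $p=\pi_1$ and $\omega_k=\pi_k/(1-p)$ for $k\ge2$. Under the prior, $p\sim\Be(\alpha_1,A-\alpha_1)$ is independent of $\omega$. For fixed weights, replace $\theta_1,\ldots,\theta_K$ by $u$ and
\[
y_1=\{p(1-p)\}^{1/2}\Big(\theta_1-\sum_{k\ge2}\omega_k\theta_k\Big),\qquad y_k=(1-p)^{1/2}(\theta_k-\theta_2)\quad(k\ge3).
\]
With $y_2=0$ and $\bar y=\sum_{k\ge2}\omega_ky_k$,
\[
\Sigma=y_1y_1^\top+\sum_{k\ge2}\omega_k(y_k-\bar y)(y_k-\bar y)^\top .
\]
So in the coordinates $(p,u,y,\omega)$, the function $\Phi$ does not depend on $p$. Without the square-root factors, the change of variables has determinant $\pm1$. Hence $\nu$ is the product of a measure in $(u,y,\omega)$ and $w(p)\,dp$, where
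\[
w(p)=p^{\alpha_1-d/2-1}(1-p)^{A-\alpha_1-(K-1)d/2-1}.
\]

Suppose that $(u,y,\omega)$ gives a point of $\mathcal B(\eta_1)$ for some value of $p$. Then $|u|\le\eta_1$ and $|y_k|\le2\eta_1$. For any $p\le1/2$, the same $(u,y,\omega)$ gives $\max_k|\theta_k-\theta^*|\le C\eta_1p^{-1/2}$. It therefore gives a point of $\mathcal B(\eta_2)$ for all $p\in[N^{-1/20},1/2]$.

Now $\prod_k\pi_k^{\alpha_k}\le p^{\alpha_1}(1-p)^{A-\alpha_1}$, which is at most $\epsilon^{\alpha_1}$ when $p\notin[\epsilon,1-\epsilon]$. Integrating over $p$ first in both integrals of (\ref{ratio}) gives, for $0\le\epsilon<1/2$,
\[
E_N\le\epsilon^{\alpha_1}+2\int_\epsilon^{1-\epsilon}p^{\alpha_1}(1-p)^{A-\alpha_1}w(p)\,dp\bigg/\int_{N^{-1/20}}^{1/2}w(p)\,dp .
\]

If $\alpha_1<d/2$, the denominator has order $N^{(d/2-\alpha_1)/20}$ and the numerator is $O(\epsilon^{-Kd/2})$. Taking $\epsilon=N^{-\gamma}$ with $\gamma$ small gives $E_N=O_p(N^{-c})$.

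If $\alpha_1=d/2$, take $\epsilon=0$. The numerator is finite, because $A-\alpha_1\ge(K-1)d/2$, and the denominator has order $\log N$. So $E_N=O_p(1/\log N)$. With (\ref{reduce}), this completes the proofs of (i) and (ii).

\emph{Step 6: proof of (iii).} Put $g=1-D$. Strict underdispersion implies that $g(\theta)$ is bounded above and below by constant multiples of $\min(1,|\theta-\theta^*|^2)$. We show that
\begin{equation}\label{orders}
m_j/L^*\asymp_pN^{-d/2}\prod_{k<K}V_N\{(j+1)\alpha_k\}\qquad(j=0,1).
\end{equation}

For the upper bound, note that $P\{f_\Pi/f(\cdot,\theta^*)\}=1-\sum_k\pi_kg(\theta_k)$. With $n=\min(N_0,N_1)$, the sampling expectation of $m_j/L^*$ is therefore at most $\int Q^{j+1}dG^K$, where
\[
Q=\int\exp\Big\{-n\sum_k\pi_kg(\theta_k)\Big\}\Dir(d\Pi;\alpha).
\]
The sets $\{\pi_l\ge1/K\}$ cover the simplex, and on the $l$th set the Dirichlet density is at most $C\prod_{k\ne l}\pi_k^{\alpha_k-1}$. Hence
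\[
Q^{j+1}\le C\sum_le^{-ng(\theta_l)/K}\prod_{k\ne l}\{1+ng(\theta_k)\}^{-(j+1)\alpha_k}.
\]
In polar coordinates around $\theta^*$, one finds that $\int e^{-ng/K}dG$ has order $N^{-d/2}$ and that $\int(1+ng)^{-b}dG$ has order $V_N(b)$. The term $l=K$ has the largest order, since $\alpha_K$ is the largest parameter. Markov's inequality gives the upper bound in (\ref{orders}).

For the lower bound, restrict all the $\theta_k$ to the ball in (\ref{quad}), and require
\[
|\theta_K-\theta^*|\le N^{-1/2},\qquad\pi_k\le K^{-1}(1+N|\theta_k-\theta^*|^2)^{-1}\quad(k<K).
\]
When $j=1$, impose the same restrictions on $\Pi'$. They force $\pi_K\ge1/K$. Given the kernels, the restrictions on each weight vector thus have probability at least $c\prod_{k<K}(1+N|\theta_k-\theta^*|^2)^{-\alpha_k}$. So the prior probability of the whole set is at least a constant times the right side of (\ref{orders}).

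On this set, $N\sum_k\pi_k|\theta_k-\theta^*|^2\le2$ and hence $|u|\le(2/N)^{1/2}$. By (\ref{quad}) and the lower bound in (\ref{sandwich}), applied to each group, the log likelihood ratio is at least $-O_p(1)$ uniformly on the set. This proves (\ref{orders}), and taking the ratio gives (iii). \qed

\subsection{Proof of Corollary \ref{location}}

The family is regular with $T(x)=x$, so Condition~\ref{cond} holds and Theorem~\ref{main} gives sufficiency. For $P=N(0,\sigma^2I_d)$ with $\sigma<1$, we have $\theta^*=0$ and $D(\theta)=\exp\{-(1-\sigma^2)|\theta|^2/2\}$. Thus $P$ is strictly underdispersed, and Theorem~\ref{main}(iii) gives necessity. \qed

\subsection{Proof of Corollary \ref{normal}}

Here $T(x)=(x,x^2)$ and $\Theta=\mathbb R\times(-\infty,0)$, on which the normal-gamma prior has a positive continuous density. A line meets the parabola in at most two points, so the first sentence of Condition~\ref{cond} holds. If $\theta^*$ exists, its kernel has the same first two moments as $P$. Then $\Omega_{11}=0$, so $P$ is never underdispersed. By Theorem~\ref{main}(i), it remains to check the second sentence of Condition~\ref{cond}. In case (i) this holds because the family is regular.

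In case (ii), the natural parameter space is $\mathbb R^2$, and $P\log f(\cdot,\theta)$ attains its maximum over the closure of $\Theta$. Suppose that the second sentence of Condition~\ref{cond} fails. The maximizer is then on the boundary, with density $f^\circ(x)\propto e^{bx}$. By continuity, no mixture of $f^\circ$ with a kernel improves on $f^\circ$. So (\ref{kkt}) gives $\int f(x,\theta)\,d\nu(x)\le1$ for every $\theta\in\Theta$, where $d\nu=dP/f^\circ$.

On $[0,1]$, a truncated normal density is at least the corresponding untruncated density. Hence the convolution of $\nu$ with $N(0,\sigma^2)$ has density at most one, for every $\sigma>0$. Letting $\sigma\to0$ shows that $\nu$ is bounded by Lebesgue measure. Thus $dP\le f^\circ dx$, and equality holds because both sides are probability measures. This is the excluded case. \qed

\end{document}
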